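# A MAXIMUM PRINCIPLE WITH ONE MULTIPLIER FOR QUADRATIC AND ODD VARIATIONS

Claude

*Autonomous unpublished manuscript*

**Introduction.**—A first-order multiplier rule is uninformative when the linearized constraints are degenerate, and one then wants variations of higher order to select a multiplier. Such variations cannot in general be added to one another. Their effect is a nonlinear function of their parameters, whereas the maximum principle of Halkin and Neustadt [1] requires it to be linear for equality constraints and convex for the other data.

We extend that principle, still on an arbitrary set, by admitting two further terms. One is a quadratic map \(Q\). The other is a homogeneous semialgebraic map \(P\), differentiable off the origin, which changes sign under a linear involution; any homogeneous polynomial map of odd degree qualifies. If the Halkin–Neustadt multipliers span \(s\) dimensions, we find among them a single \(\alpha\ne0\) with three properties:

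- The form \(\alpha\cdot Q\) has at most \(\max(s-2,0)\) positive squares.
- The critical set of \(\alpha\cdot P\) has codimension at most \(2(s-1)\). This bound is sharp.
- If \(P\) is polynomial of degree \(d\), then \(\alpha\cdot P\) is a sum of at most \((d-1)(s-1)\) products of two forms of lower degree.

The parameters of \(Q\) and \(P\) range over finite-dimensional spaces, whose dimensions do not enter the bounds. For cubic \(P\) we also treat arbitrary linear spaces.

Later versions of the first-order rule [2–4] relax its regularity hypotheses but remain uninformative at degenerate points. The closest predecessors of our result are the second-order index theorems of Agrachev and Sarychev [5] and Arutyunov [6] for smooth problems. If the joint derivative of cost and constraints has corank \(c\), the classical index bound is \(c-1\), and \(s\le c\). Arutyunov, Karamzin, and Pereira [7] obtain \(c-2\) at abnormal points where the gradient of the cost is a combination of the constraint gradients. We need no such restriction.

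Beyond order two, the conditions known to us let the multiplier depend on the direction [8, 9], use variations that can be added [10], or assume corank one [11, 12]. Our main contribution is a single multiplier at every odd order and in any corank. The count of singular points comes from the theory of forms in many variables (Birch [13], Schmidt [14]). The passage from singular points to products follows Kazhdan, Lampert, and Polishchuk [15]. The use of eigenspace bundles for quadratic maps goes back to Agrachev [16].

**1. Problem.**—Let \(\varphi_{-\mu},\dots,\varphi_m\) be real functions on a set \(L\). Call \(z\in L\) feasible if \(\varphi_i(z)\le0\) for \(i<0\) and \(\varphi_i(z)=0\) for \(i>0\). Throughout, \(z_0\) is a feasible point at which \(\varphi_0\) takes its least feasible value.

**2. Assumption.**—We suppose that the following objects are given.

(i) A nonempty convex subset \(M\) of a real linear space, and real functions \(h_i\) on \(M\), convex for \(i\le0\) and affine for \(i>0\).

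(ii) Finite-dimensional Euclidean spaces \(U\) and \(V\), possibly \(\{0\}\), and quadratic forms \(Q_i\) on \(U\). We put \(n=\dim V\).

(iii) Continuous semialgebraic functions \(P_i\) on \(V\), differentiable off the origin, a number \(d>0\), and a linear involution \(\sigma\) of \(V\), such that for all \(i\)
\[
P_i(tw)=t^dP_i(w)\quad(t>0),\qquad P_i(\sigma w)=-P_i(w).
\]

(iv) For each finite \(A\subset M\), with convex hull \([A]\), and each closed ball \(B\subset U\times V\), a set \(D\subset(0,1)\) accumulating at \(0\) and a map \(\theta:[A]\times B\times D\to L\). Writing
\[
e_i(y,u,w,\delta)=\frac{\varphi_i(\theta(y,u,w,\delta))-\varphi_i(z_0)}{\delta}-h_i(y)-Q_i(u)-P_i(w),
\]
we require that

(a) as \(\delta\to0\) in \(D\), uniformly on \([A]\times B\), \(e_i\to0\) for \(i>0\) and \(\max(e_i,0)\to0\) for \(i\le0\);

(b) \(\varphi_i\circ\theta(\cdot,\delta)\) is continuous on \([A]\times B\) for \(i>0\) and \(\delta\in D\).

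**3. Maximum Principle.**—Let \(Z\) be the convex cone of vectors \(\alpha=(\alpha_{-\mu},\dots,\alpha_m)\) such that
\[
\sum_i\alpha_ih_i(y)\le0\ \ (y\in M),\qquad \alpha_i\le0\ \ (i\le0),\qquad \alpha_i\varphi_i(z_0)=0\ \ (i<0).\tag{1}
\]
Let \(s\) be the dimension of its span, so that \(s\le m+\mu+1\), and let \(\kappa=\max(s-2,0)\). We write \(\alpha\cdot Q=\sum\alpha_iQ_i\), and likewise \(\alpha\cdot P\). The index \(\operatorname{ind}q\) of a quadratic form \(q\) is the largest dimension of a subspace on which \(q\) is positive definite.

**Theorem.** *Under the assumption of §2 there is a nonzero \(\alpha\in Z\) with all of the following properties.*

(A) *\(\operatorname{ind}(\alpha\cdot Q)\le\kappa\).*

(B) *The semialgebraic cone \(\{0\}\cup\{w\ne0:\alpha\cdot P'(w)=0\}\) has dimension at least \(n-2(s-1)\).*

(C) *If the \(P_i\) are polynomials, then*
\[
\alpha\cdot P=\sum_{j=1}^{r}f_jg_j,\qquad r\le(d-1)(s-1),
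\]
*where \(f_j,g_j\) are real homogeneous polynomials whose degrees are positive and add up to \(d\).*

For linear \(P\), statement (C) is the usual condition \(\alpha\cdot P=0\). For cubic \(P\), each product has a linear factor, so \(\alpha\cdot P\) vanishes on a subspace of codimension at most \(2(s-1)\). The case \(U=V=\{0\}\) gives the principle of [1]; see §5(a).

**4. Proof of the Maximum Principle.**—We use the following facts about semialgebraic sets [17].

- Semialgebraic maps do not raise dimension.
- The points over which such a map has a \(j\)-dimensional fiber form a semialgebraic set \(Y_j\). If \(Y_j\ne\emptyset\), its preimage has dimension \(j+\dim Y_j\).
- Outside a subset of smaller dimension, a semialgebraic set \(N\) is locally an analytic submanifold of dimension \(\dim N\). We call such points regular.

Let \(I\) consist of \(0\) and those \(i<0\) with \(\varphi_i(z_0)=0\). Let \(E\) be Euclidean space with coordinates indexed by \(I\cup\{1,\dots,m\}\). We regard \(Z\) as a subset of \(E\), and \(h,Q,P\) as maps into \(E\). Put
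\[
\Gamma=\{h(y)+r:\ y\in M,\ r_i>0\ (i\in I),\ r_i=0\ (i>0)\},\qquad C=\bigcup_{t>0}t\Gamma .
\]
Both sets are convex, and \(Z\) is the polar cone of \(C\). Hence \(R=Z^\perp\) is the largest subspace in \(\overline C\). Since \(C\) and \(\overline C\) have the same relative interior,
\[
\operatorname{ri}C+R=\operatorname{ri}C\subset C.\tag{2}
\]
Let \(\pi\) be the orthogonal projection onto the span of \(Z\), and let \(\Sigma\) be the unit sphere of that span.

**Lemma 1.** *Let \(\Pi\subset C\) be a convex polytope and \(B\subset U\times V\) a closed ball. On \(\Pi\times B\), the map*
\[
F(\gamma,u,w)=\gamma+Q(u)+P(w)
\]
*is a uniform limit of continuous maps into \(E\setminus\{0\}\). Consequently, if \(g\) maps a compact space continuously into \(\Pi\times B\) and \(F\circ g\) has no zero, then \(F\circ g\) is null-homotopic in \(E\setminus\{0\}\).*

*Proof.* The vertices of \(\Pi\) are positive multiples of points \(h(y_j)+r^j\in\Gamma\). A triangulation of \(\Pi\) provides continuous functions \(\beta_j\ge0\) with
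\[
\gamma=\sum_j\beta_j(\gamma)\,(h(y_j)+r^j),\qquad T=\sum_j\beta_j>0 .
\]
Set
\[
y=T^{-1}\sum_j\beta_jy_j,\qquad \tilde u=T^{-1/2}u,\qquad \tilde w=T^{-1/d}w.
\]
Let \(c>0\) be the least of the numbers \(r^j_i\), \(i\in I\). Then
\[
h_i(y)+Q_i(\tilde u)+P_i(\tilde w)\ \begin{cases}=F_i/T,& i>0,\\ \le F_i/T-c,& i\in I.\end{cases}\tag{3}
\]

Apply (iv) to \(A=\{y_j\}\) and a ball containing all the points \((\tilde u,\tilde w)\). With \(z=\theta(y,\tilde u,\tilde w,\delta)\), define
\[
F^\delta_i=T\varphi_i(z)/\delta\quad(i>0),\qquad F^\delta_i=F_i\quad(i\in I).
\]
The maps \(F^\delta\) are continuous and converge uniformly to \(F\).

Suppose that \(\delta\) is small and \(F^\delta\) vanishes at some point. There \(\varphi_i(z)=0\) for \(i>0\), and (3) gives \(\varphi_i(z)<\varphi_i(z_0)\) for \(i\in I\). The remaining inequality constraints hold because \(\varphi_i(z_0)<0\) and \(h_i\) is bounded above on \([A]\). This contradicts the optimality of \(z_0\), so \(F^\delta\) has no zero.

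For the last assertion, \(F\circ g\) is linearly homotopic in \(E\setminus\{0\}\) to \(F^\delta\circ g\) when \(\delta\) is small. The latter map factors through the convex set \(\Pi\times B\). ∎

We next attach a multiplier to points of the semialgebraic cone
\[
N=\{w\in V:P(w)\in R\}.
\]

**Lemma 2.** *Let \(w_0\in N\). Suppose either that \(\Lambda=P'(w_0)\) exists, or that \(w_0=0\) and \(\Lambda=0\). Then some unit vector \(\alpha\in Z\) satisfies \(\alpha\cdot\Lambda=0\) and \(\operatorname{ind}(\alpha\cdot Q)\le\kappa\). In particular, \(s\ge1\).*

*Proof.* Let \(K=\{\alpha\in Z\cap\Sigma:\alpha\cdot\Lambda=0\}\), and suppose that \(\operatorname{ind}(\alpha\cdot Q)>\kappa\) for every \(\alpha\in K\). The index is then at least \(s-1\) on \(K\). Since it is lower semicontinuous, the set
\[
K_0=\{\alpha\in K:\operatorname{ind}(\alpha\cdot Q)=s-1\}
\]
is compact. It is empty if \(s\le1\).

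For \(\alpha\in E\), let \(H_\alpha\) be the symmetric operator representing \(\alpha\cdot Q\). Its positive part \(H_\alpha^+=\frac12\bigl(H_\alpha+(H_\alpha^2)^{1/2}\bigr)\) is continuous and semialgebraic in \(\alpha\).

*Step 1. If \(s\ge2\), then \(K_0\ne\Sigma\).*

Otherwise \(Z\) is a subspace, so \(C=R\). The ranges of the \(H_\alpha^+\) form a vector bundle of rank \(j=s-1\) over the \(j\)-sphere \(\Sigma\). Let \(p:Y\to\Sigma\) be its unit sphere bundle, with points \((\alpha,u)\), and let \(S_R\) be the unit sphere of \(R\).

Map the join \(S_R*Y\) into \(C\times U\times V\) by
\[
(1-t)\rho+t(\alpha,u)\ \longmapsto\ \bigl((1-t)\rho-t(1-\pi)Q(u),\ \sqrt t\,u,\ 0\bigr).
\]
The first component stays in a polytope in \(R\). The composite with \(F\) is \((1-t)\rho+t\pi Q(u)\), which has positive inner product with \((1-t)\rho+t\alpha\). It is therefore homotopic to \(\mathrm{id}*p\), the \((\dim R)\)-fold suspension of \(p\). By Lemma 1 this suspension is null-homotopic, so its target sphere is a retract of its mapping cone.

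That mapping cone is homotopy equivalent to the corresponding suspension of the Thom space of the bundle. Use cohomology modulo 2. In the dimension of the sphere, the only nonzero class is the suspension of the Thom class \(\tau\). The retraction shows that this class is pulled back from the sphere and has nonzero restriction to it.

The first property gives \(Sq^j\tau=0\). The second says that the top Stiefel–Whitney class \(\mathsf w_j\), which is the restriction of \(\tau\) to the zero section, is nonzero. But then Thom's formula and the Thom isomorphism [18] give \(Sq^j\tau=\mathsf w_j\smile\tau\ne0\), a contradiction.

*Step 2. There is a continuous map \(u:E\to U\) such that \(\alpha\cdot Q(u(\alpha))\) is nonnegative everywhere and positive on \(K\).*

Suppose first that \(K_0\ne\emptyset\). On \(K_0\), the \(s-1\) largest eigenvalues of \(H_\alpha\) are separated from the others. Their eigenspaces thus define a bundle of rank \(s-1\) over an open neighborhood \(O\) of \(K_0\) in \(\Sigma\). By Step 1 we may take \(O\ne\Sigma\).

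The manifold \(O\) has no compact component, so it has the homotopy type of a complex of dimension at most \(s-2\). The bundle therefore has a nowhere zero section. Approximating this section on \(K_0\), we obtain a polynomial map \(\xi:E\to U\) with \(H_\alpha^+\xi(\alpha)\ne0\) on \(K_0\). If \(K_0=\emptyset\), take \(\xi=0\).

Consider the vectors \(\xi'\in U\) such that \(H_\alpha^+(\xi(\alpha)+\xi')=0\) for some \(\alpha\in\Sigma\) of index at least \(s\). They form a semialgebraic set which is empty or has dimension at most
\[
(s-1)+(\dim U-s)<\dim U .
\]
Choose a small \(\xi'\) outside this set. Then \(u(\alpha)=H_\alpha^+(\xi(\alpha)+\xi')\) is nonzero on all of \(K\). Since \(\alpha\cdot Q\) is positive definite on the range of \(H_\alpha^+\), this map has the required properties.

*Step 3. The contradiction.*

Let \(S_E\) be the unit sphere of \(E\). The set \(K'=\{\alpha\in S_E:\alpha\cdot Q(u(\alpha))=0\}\) is compact and disjoint from \(K\). For \(\alpha\in K'\), either \(\alpha\notin Z\) or \(\alpha\cdot\Lambda\ne0\). In both cases
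\[
\alpha\cdot(\gamma+\Lambda v)>0\quad\text{for some }(\gamma,v)\in\operatorname{ri}C\times V.
\]
A finite partition of unity yields continuous maps \(\gamma(\alpha)\), \(v(\alpha)\) on \(S_E\) which satisfy this inequality on \(K'\), with \(\gamma(\alpha)\) in a polytope \(\Pi\subset\operatorname{ri}C\). If \(\Lambda=0\), we take \(v=0\).

By compactness, for a large constant \(t\) the map
\[
G(\alpha)=\gamma(\alpha)+\Lambda v(\alpha)+Q(tu(\alpha))
\]
satisfies \(\alpha\cdot G(\alpha)>0\) throughout \(S_E\). By (2), the polytope \(\varepsilon\Pi-P(w_0)\) lies in \(C\) for every \(\varepsilon>0\). Moreover, uniformly on \(S_E\),
\[
F\bigl(\varepsilon\gamma(\alpha)-P(w_0),\ \sqrt\varepsilon\,tu(\alpha),\ w_0+\varepsilon v(\alpha)\bigr)=\varepsilon G(\alpha)+o(\varepsilon).
\]
For small \(\varepsilon\), this map has positive inner product with \(\alpha\). It is thus homotopic to the inclusion \(S_E\subset E\setminus\{0\}\), contrary to Lemma 1. ∎

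The sign change in (iii) now shows that \(N\) is large.

**Lemma 3.** *\(\dim N\ge n-s+1\).*

*Proof.* Let \(V^\pm\) be the eigenspaces of \(\sigma\) for \(\pm1\), and let \(k=\dim V^-\). For \(b\in V^+\), the map \(a\mapsto P(b+a)\) is odd on \(V^-\). In particular \(V^+\subset N\), which settles the case \(k<s\).

Let \(k\ge s\). Fix \(b\in V^+\), \(r>0\), and an \(s\)-dimensional subspace \(W\subset V^-\). Let \(B_W\) be the closed ball of radius \(r\) about \(0\) in \(W\). We claim that \(\pi P(b+a)=0\) for some \(a\in\partial B_W\).

If not, choose \(\gamma_*\in\operatorname{ri}C\) with
\[
|\gamma_*|<\min_{a\in\partial B_W}|\pi P(b+a)|.
\]
Let \(\Delta\) be a large cube centered at \(0\) in \(R\); it is a point if \(R=\{0\}\). On the boundary of \(\Delta\times B_W\), consider
\[
\rho+\pi P(b+a)+t\bigl(\gamma_*+(1-\pi)P(b+a)\bigr),\qquad 0\le t\le1.
\]
Its projection under \(\pi\) is nonzero when \(a\in\partial B_W\), and its component in \(R\) is nonzero when \(\rho\in\partial\Delta\).

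For \(t=0\), this is an odd map from a sphere of dimension \(\dim E-1\) into \(E\setminus\{0\}\). By Borsuk's antipodal theorem it is not null-homotopic. For \(t=1\), it equals \(F(\gamma_*+\rho,0,b+a)\), and \(\gamma_*+\Delta\subset C\) by (2). This contradicts Lemma 1 and proves the claim.

Thus \(N_{b,r}=\{a\in V^-:|a|=r,\ b+a\in N\}\) meets every \(s\)-dimensional subspace of \(V^-\). These subspaces form a manifold of dimension \(s(k-s)\), while those through a given nonzero point form one of dimension \((s-1)(k-s)\). Hence \(\dim N_{b,r}\ge k-s\). Letting \(b\) and \(r\) vary gives
\[
\dim N\ge(n-k)+1+(k-s).\qquad∎
\]

We can now choose the multiplier. Put \(X_\alpha=\{w\ne0:\alpha\cdot P'(w)=0\}\).

Suppose first that \(n>2(s-1)\). Let \(\Sigma_0\) be the semialgebraic set of \(\alpha\in\Sigma\) for which \(X_\alpha\) is empty or has dimension at most \(n-2s+1\). The union of the \(X_\alpha\) over \(\Sigma_0\) has dimension at most
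\[
(s-1)+(n-2s+1)=n-s<\dim N.
\]
Since also \(\dim N\ge1\), some regular point \(w_0\ne0\) of \(N\) lies outside this union. Lemma 2 gives \(\alpha\in Z\cap\Sigma\) satisfying (A), with \(w_0\in X_\alpha\). Hence \(\alpha\notin\Sigma_0\), which is (B).

If \(n\le2(s-1)\), statement (B) is automatic. We then apply Lemma 2 at any regular point \(w_0\) of \(N\), with \(\Lambda=P'(w_0)\) if this derivative exists and \(\Lambda=0\) otherwise.

It remains to prove (C) for the multiplier so chosen. The polynomial \(f=\alpha\cdot P\) vanishes on \(N\), and \(f'(w_0)=0\). Near \(v=0\), the condition \(w_0+v\in N\) is expressed by analytic equations
\[
a_1(v)=\dots=a_c(v)=0
\]
with independent differentials, where \(c\le s-1\) by Lemma 3. Completing the \(a_j\) to local coordinates, we obtain analytic functions \(b_j\) with
\[
f(w_0+v)=\sum_{j=1}^{c}a_j(v)b_j(v).
\]
Differentiation at \(v=0\) shows that every \(b_j(0)=0\). The homogeneous part of degree \(d\) on the left is \(f(v)\). Denoting homogeneous Taylor components by superscripts, we conclude that
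\[
f=\sum_{j=1}^{c}\ \sum_{e=1}^{d-1}a_j^{(e)}\,b_j^{(d-e)} .
\]
This proves (C) and completes the proof of the theorem. ∎

**5. Remarks.**—(a) *The principle of Halkin and Neustadt.* If \(U=V=\{0\}\), assumption (iv) is needed only for sets of \(m+1\) affinely independent points.

Indeed, if \(Z=\{0\}\), then \(0\) is interior to \(\Gamma\). Take for \(\Pi\) a small \(m\)-simplex in \(\Gamma\) surrounding \(0\) in the space of equality coordinates. The corresponding \(y_j\) are affinely independent. The maps \(F^\delta\) of Lemma 1 send \(\Pi\) into that same space, converge to the identity, and have no zero. This contradicts Brouwer's theorem.

The expansion in [1] uses \(h_i(\delta y)\) with \(h_i(0)=0\). It implies ours, because then \(h_i(\delta y)\le\delta h_i(y)\), with equality for \(i>0\). The replacement in [1] of convex \(h_i\) by linear minorants applies, under the hypotheses stated there, to every solution of (1), and hence to our multiplier.

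(b) *The bound in (B) is sharp for every odd \(d\).* Let \(\mu=0\), \(m\ge1\), and \(\ell\ge2m\). Write \(w=(x,v)\), where \(x=(x_1,\dots,x_m)\) and \(v\) consists of vectors \(a_{ij},b_{ij}\in\mathbb R^\ell\) for \(0\le i\le m\), \(1\le j\le m\). With the convention \(x_0=0\), put
\[
\varphi_i(w)=P_i(w)=x_i|w|^2+\sum_{j=1}^m x_j\,a_{ij}\cdot b_{ij}.
\]
The matrix \((a_{ij}\cdot b_{ij})_{i,j\ge1}\) has norm at most \(|w|^2/2\). The feasible set is therefore \(\{x=0\}\), and \(z_0=0\) is a solution. The assumption holds with \(M=U=\{0\}\), \(h=0\), and \(\theta=\delta^{1/3}w\). Here \(s=m+1\).

Let \(\alpha\ne0\), fix \(i\) with \(\alpha_i\ne0\), and put \(\lambda=\sum_{j\ge1}\alpha_jx_j\). At a critical point of \(\alpha\cdot P\),
\[
2\lambda a_{ij}+\alpha_ix_jb_{ij}=0\qquad(1\le j\le m).
\]
Where some \(x_j\ne0\), this determines \(b_{ij}\) and imposes codimension at least \(\ell\ge2m\).

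On \(\{x=0\}\), a critical point satisfies the \(m\) equations
\[
\alpha_j|v|^2+\sum_{k=0}^m\alpha_k\,a_{kj}\cdot b_{kj}=0 .
\]
Their differentials are independent unless, for some \(j\), \(b_{ij}\) is a multiple of \(a_{ij}\). That exceptional set has codimension \(\ell-1\ge m\) in \(\{x=0\}\). Thus the critical set has codimension at least \(2m=2(s-1)\) for every \(\alpha\ne0\).

By Euler's identity, multiplying the data by \(|w|^{d-3}\) leaves the nonzero real critical points unchanged. This gives an example for each odd \(d\ge1\), polynomial when \(d\ge3\).

For \(d=3\), the same count holds over \(\mathbb C\). A sum of \(r\) products is critical wherever all its factors vanish, which is a complex variety of codimension at most \(2r\). So this example requires \(r\ge s-1\). For cubics, (C) is therefore within a factor of two of the best possible bound; we do not determine its best constant.

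(c) *The sign change in (iii) cannot be omitted.* Let \(d\ge4\) be even and \(\zeta=e^{2\pi\mathrm i/3}\). For \((t,a,b)\in\mathbb R\times\mathbb R^k\times\mathbb R^k\), put
\[
P(a,b)=(|a|^2+\zeta|b|^2)^2(|a|^2+|b|^2)^{(d-4)/2},
\]
\[
\varphi_0=t,\qquad \varphi_1+\mathrm i\varphi_2=P(a,b)+\zeta t^2 .
\]
Off the origin \(P\) is nonzero, and its argument fills \([0,4\pi/3]\). Hence only the origin is feasible. Apart from the sign change, the assumption holds with \(M=\mathbb R\), \(h=(y,0,0)\), and \(\theta=(\delta y,\delta^{1/d}a,\delta^{1/d}b)\). Here \(Z=\{\alpha_0=0\}\) and \(s=2\).

For nonzero \(\alpha\in Z\), the function \(\alpha\cdot P\) is a positive factor times a nondegenerate quadratic form in \((|a|^2,|b|^2)\). Its critical points thus lie in \(\{a=0\}\cup\{b=0\}\), which has codimension \(k\). It is also positive, except at the origin, on some \(k\)-dimensional subspace \(\{(\lambda x,\lambda'x):x\in\mathbb R^k\}\). Since \(k\) is arbitrary, neither (B) nor an analogue of (A) holds for general forms of even degree \(d\ge4\).

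(d) *The bound in (A).* Let \(a,b\) be real numbers, complex numbers, quaternions, or octonions, of real dimension \(j=1,2,4,8\). Minimize \(-|a|^2-|b|^2\) subject to \(|a|^2-|b|^2=0\) and \(2a\bar b=0\). Only the origin is feasible, and \(s=j+2\).

Each nonzero combination of the constraints has \(j\) positive squares, so every nonzero multiplier has index at least \(j\). Thus (A) is sharp for \(s=3,4,6,10\). We do not claim sharpness for the other \(s>2\).

(e) *Infinitely many parameters.* Let \(U,V\) be arbitrary real linear spaces, with \(Q\) quadratic and \(P\) a homogeneous cubic map. Suppose that (iv) holds on every pair of finite-dimensional subspaces. *Then some nonzero \(\alpha\in Z\) satisfies (A) on \(U\), and \(\alpha\cdot P\) vanishes on a subspace of \(V\) of codimension at most \(2(s-1)\).*

For each pair of finite-dimensional subspaces, the unit multipliers having these properties there form a nonempty set. This set is compact, because the index is lower semicontinuous and Grassmannians are compact. The sets decrease as the subspaces increase, so they have a common element \(\alpha\). It satisfies (A).

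For each finite-dimensional \(W\subset V\), choose a subspace \(T_W\subset W\) of codimension at most \(2(s-1)\) on which \(\alpha\cdot P=0\). Fix an ultrafilter containing the tails of the directed family of these \(W\), and let \(T_W^*\) be the limit of \(T_{W'}\cap W\) along it. The spaces \(T_W^*\) increase with \(W\). Each has codimension at most \(2(s-1)\) in \(W\), and \(\alpha\cdot P\) vanishes on it. Their union is the required subspace.

**6. Two Applications.**—Consider first a problem on a real linear space \(X\), with data of class \(C^3\) near \(z_0\) on every finite-dimensional affine subspace through \(z_0\). Absorb the inactive inequalities into \(L\), and collect the cost and the other constraints in a map \(\Phi\). On each such subspace,
\[
\Phi(z_0+x)=\Phi(z_0)+\Phi_1x+\Phi_2(x,x)+\Phi_3(x,x,x)+o(|x|^3),
\]
where the \(\Phi_j\) are symmetric and multilinear. Let \(J\) be a linear right inverse of \(\Phi_1\) on its image, and define
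\[
U=\ker\Phi_1,\qquad V=\{w\in U:\Phi_2(w,u)\in\operatorname{im}\Phi_1\text{ for all }u\in U\},
\]
\[
Q(u)=\Phi_2(u,u),\qquad P(w)=\Phi_3(w,w,w)-2\Phi_2\bigl(w,J\Phi_2(w,w)\bigr).
\]
Take \(M=X\), \(h=\Phi_1\), and, with \(\delta=t^6\),
\[
\theta=z_0+t^2w+t^3u-t^4J\Phi_2(w,w)-2t^5J\Phi_2(w,u)+t^6y .
\]
The terms of order below six cancel, leaving
\[
\Phi(\theta)=\Phi(z_0)+\delta\bigl(\Phi_1y+Q(u)+P(w)\bigr)+o(\delta).
\]

Remark (e) therefore applies. *Without any constraint qualification, there is one nonzero Fritz John multiplier \(\alpha\) such that \(\alpha\cdot Q\) has index at most \(\max(s-2,0)\) on \(U\), and \(\alpha\cdot P\) vanishes on a subspace of codimension at most \(2(s-1)\) in \(V\).* Here \(s\) is at most the corank of \(\Phi_1\).

Higher odd orders are treated in the same way. Suppose that the data are of class \(C^d\) in the above sense, with \(d\) odd. Let \(V\) now be any finite-dimensional space, and let \(\xi:V\to X\) be a polynomial map with \(\xi(0)=0\) such that
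\[
\Phi(z_0+\xi(w))=\Phi(z_0)+P(w)+o(|w|^d),
\]
where \(P\) is a homogeneous polynomial map of degree \(d\). Then \(\theta=z_0+\xi(\delta^{1/d}w)+\delta y\) satisfies (iv) with \(U=\{0\}\). Hence one nonzero Fritz John multiplier satisfies (B) and (C).

The second application is of first order. Let \(L=\mathbb R^n\), and let the \(\varphi_i\) be Lipschitz near \(z_0\). Suppose that the two-sided variations
\[
P_i(w)=\lim_{t\to0}\frac{\varphi_i(z_0+tw)-\varphi_i(z_0)}{t}
\]
exist, are semialgebraic, and are differentiable for \(w\ne0\). They are odd and homogeneous of degree one, but need not be additive. The Lipschitz condition makes the convergence uniform on balls, so (iv) holds with \(M=U=\{0\}\), \(h=0\), and \(\theta=z_0+\delta w\).

By (B), there is a nonzero \(\alpha\), satisfying the sign and complementarity conditions in (1), such that the first variation \(\alpha\cdot P\) of the Lagrangian is critical at all nonzero points of a cone of codimension at most \(2(m+\mu)\). Remark (b), with \(d=1\), shows that this codimension cannot be lowered when \(\mu=0\). When the variations are additive, (C) gives \(\alpha\cdot P=0\), which is the classical rule.
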